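\documentclass[11pt,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb,fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb C}
\newcommand{\diag}{\operatorname{diag}}

\title{Sums of free unitary Brownian motions: binomial expansion, spectrum and arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demni and Hamdi expanded the moments of the radial part of a sum of $k$ free unitary Brownian motions, or equivalently of the free Jacobi process of one projection with trace $1/k$, in the moments of a non normal operator. For two nested projections with arbitrary traces, we evaluate the terms of this expansion and determine the spectral distribution at every time, with its density and its endpoints. When the two traces do not add up to one, we also find the exact asymptotics of the terms. For projections in any other position, the spectral distribution lies between two such explicit laws in the stochastic order. We then allow the Brownian motions to have arbitrary positive weights and times. In terms of a finite system of scalar equations, we obtain all the moments of the radial part, the operator norm, and a necessary and sufficient condition for invertibility. In particular, the unweighted sum of $k\ge3$ motions at time $t$ is invertible exactly when $t<\frac{k}{k-2}\log(k-1)$.
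\end{abstract}
\maketitle
\tableofcontents

\section{Introduction and motivation}

\subsection{Random states built from sums of unitaries}
If $G$ is a sum of $k$ independent Haar unitary matrices, then $GG^\star/\mathrm{tr}(GG^\star)$ is the reduced state of a superposition of $k$ random maximally entangled states \cite{ZPNC}. Its limiting spectrum is classical, and the norm of a sum of free Haar unitaries is known even with arbitrary weights \cite{AO}. Demni and Hamdi \cite{DH} introduced a dynamical model in which the Haar matrices are replaced by unitary Brownian motions. Its large size limit is governed by
\[
W_t^k=(U_t^1+\dots+U_t^k)(U_t^1+\dots+U_t^k)^\star,
\]
where $U^1,\dots,U^k$ are free copies of the free unitary Brownian motion $(U_t)_{t\ge0}$ of Biane \cite{Bia1}, normalised by $\tau(U_t)=e^{-t/2}$. Throughout, $\mathscr A$ is a von Neumann algebra with a faithful normal tracial state $\tau$.

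\subsection{The free Jacobi process and the binomial expansion}
Let $P,Q$ be projections with traces $\alpha,\beta\in(0,1)$ such that $\{P,Q\}$ is $\star$-free from $U_t$. The free Jacobi process is $J_t=PU_tQU_t^\star P$. We write $\mu_t$ for its law in $(P\mathscr AP,\tau/\alpha)$ and $m_n(t)$ for its moments. If $P=Q$ has trace $1/k$, then $\mu_t$ is the law of $W_t^k/k^2$ \cite[Proposition 1]{DH}. In this case the main theorem of \cite{DH} (Theorem 2 there) reads
\begin{equation}\label{DH}
m_n(t)=m_n(\infty)+k^{1-2n}\sum_{j=1}^n(k-1)^{n-j}\binom{2n}{n-j}\tau[(T_kU_tT_kU_t^\star)^j],\qquad T_k=kP-1.
\end{equation}
For $k=2$, the traces on the right are the moments of $U_{2t}$, and \eqref{DH} gives the density and the support of $\mu_t$ \cite{DHH}. For $k\ge3$, their generating function is described in \cite{DH} only implicitly and near the origin.

Several other results on $\mu_t$ are available. Formulas for its moments appear in \cite{DH16,DH24}. For equal traces, Demni and Hamdi \cite{DH25} reduced the characteristic equations to a Riccati equation and expressed the moment generating function near the origin through a local inverse. For arbitrary traces, Kunisky \cite{Kun} related the moments of a product of two projections to those of the product of the centred projections. After the work of Collins and Kemp \cite{CK} and of Izumi and Ueda \cite{IU}, Hamdi \cite{Ham} obtained the Lebesgue decomposition of $\mu_t$, with a density expressed through boundary values of a Loewner flow. To our knowledge, these works do not give the endpoints of the spectrum of $W_t^k$ for $k\ge3$, and they do not treat unequal weights.

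\subsection{Main results}
We strengthen \eqref{DH} in three ways. In the first two, the traces are normalised by $\alpha\le\beta\le1-\alpha$, which is no loss of generality.

First, we sum the expansion. For $P\le Q$ and every $t>0$, Theorem \ref{Law} shows that $\mu_t$ lives on one interval, whose endpoints are two critical values of an elementary function. It also gives the density in parametric form and its exponent at each endpoint. For instance, for $k\geq3$,
\begin{equation}\label{Norm}
\|U_t^1+\dots+U_t^k\|^2=\min_{\kappa>1}\ \frac{k^2\kappa^2-(k-2)^2}{\kappa^2-1}\left(\cosh\frac{\kappa t}2-\frac1\kappa\sinh\frac{\kappa t}2\right)^2,
\end{equation}
and the spectrum of $W_t^k$ reaches zero at time $\frac k{k-2}\log(k-1)$.

Second, we determine the terms of the expansion. Theorem \ref{Main} states \eqref{DH} for arbitrary $P,Q$, evaluates its terms when $P\le Q$, and gives their exact asymptotics when in addition $\alpha+\beta<1$. The extension of the identity alone is elementary and close to \cite{Kun}. The new point is the size of the terms: for $k\ge3$ and every $t>0$, the ratio $\tau[(T_kU_tT_kU_t^\star)^j]/(k-1)^j$ grows exponentially in $j$, whereas it is bounded for $k=2$. The positions $P\le Q$ and $PQ=0$ turn out to be extremal, and this yields bounds in every position.

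Third, we consider $a_1U^1_{t_1}+\dots+a_kU^k_{t_k}$ with arbitrary $a_j,t_j>0$, for which the reduction to a free Jacobi process is not available. Theorem \ref{Weights} gives the moments of its radial part and its norm through a system of $k+1$ scalar equations. The norm formula is a finite time counterpart of that of Akemann and Ostrand \cite{AO}. Theorem \ref{Inv} characterises the weights and times for which the sum is invertible.

These three steps occupy Sections 2, 3 and 4. The appendix contains two computations on a single free unitary Brownian motion.

\section{Spectral distribution of the free Jacobi process}

\subsection{Density and support}
Set
\[
\delta=\beta-\alpha,\qquad c=\alpha+\beta-2\alpha\beta,\qquad \sigma=\sqrt{\alpha\beta(1-\alpha)(1-\beta)}.
\]
Exchanging $P$ and $Q$, or replacing both by their complements, changes $\alpha\mu_t$ only through its atoms at $0$ and $1$ \cite{Hal}. We may therefore assume in this section that
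\begin{equation}\label{N}
0<\alpha\le\beta\le1-\alpha .
\end{equation}
The law $\mu_\infty$ obtained from a free pair $P,Q$ is stationary, and its support is then $[c-2\sigma,c+2\sigma]$ (see \cite{Dem}). We write $\mu_t^+$ for $\mu_t$ when $P\le Q$, and $\mu_t^-$ when $PQ=0$. Replacing $Q$ by $1-Q$ shows that $\mu_t^-$ is the image under $x\mapsto1-x$ of the law $\mu_t^+$ with parameters $(\alpha,1-\beta)$.

For $E\in\C$ and $\kappa^2=1+4E$, let
\[
\chi_t(E)=e^{t/2}\left(\cosh\frac{\kappa t}2-\frac1\kappa\sinh\frac{\kappa t}2\right).
\]
This is an entire function of $E$ of order $1/2$. With dots denoting time derivatives, it solves
\begin{equation}\label{ODE}
\ddot y=\dot y+Ey
\end{equation}
with $\chi_0=1$ and $\dot\chi_0=0$. Define
\[
q_t(E)=\frac{\dot\chi_t(E)}{\chi_t(E)}=\frac{2E}{\kappa\coth(\kappa t/2)-1},\qquad
X_t(E)=\frac{e^{-t}\chi_t(E)^2}{E}\big[E+\alpha(1-\beta)+\delta q_t(E)\big].
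\]
We shall see that the zeros of $\chi_t$ are negative. Let $-\nu$ be the largest one, and put
\[
x_-=\max_{-\nu\le E<0}X_t(E),\qquad x_+=\min_{E>0}X_t(E),\qquad t_c=\frac1{1-2\alpha}\log\frac{1-\alpha}\alpha,
\]
with $t_c=2$ if $\alpha=1/2$.

\begin{teo}\label{Law}
Assume \eqref{N} and let $t>0$. For $0<\theta<\pi$, the ray $e^{i\theta}(0,\infty)$ has a first point $\gamma(\theta)$ at which $X_t$ is real, and $x(\theta)=X_t(\gamma(\theta))$ is a decreasing analytic diffeomorphism of $(0,\pi)$ onto $(x_-,x_+)$. The law $\mu_t^+$ is absolutely continuous, its support is $[x_-,x_+]$, and its density is given by
\begin{equation}\label{Dens}
f_t(x(\theta))=\frac{\Im q_t(\gamma(\theta))}{\pi\alpha(1-x(\theta))}>0 .
\end{equation}
Moreover, with $C$ denoting various positive constants:
\begin{enumerate}
\item If $\alpha+\beta<1$, then $x_+<1$ and $f_t(x)\sim C(x_+-x)^{1/2}$ at $x_+$. If $\alpha+\beta=1$, then $x_+=1$ and $f_t(x)\sim C(1-x)^{-1/2}$.
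\item If $\alpha<\beta$, or if $\alpha=\beta$ and $t<t_c$, then $x_->0$ and $f_t(x)\sim C(x-x_-)^{1/2}$ at $x_-$.
\item If $\alpha=\beta$ and $t\ge t_c$, then $x_-=0$. At this point $f_t(x)\sim Cx^{-1/3}$ if $t=t_c$, and $f_t(x)\sim Cx^{-1/2}$ if $t>t_c$.
\end{enumerate}
\end{teo}

The proof has a local step, which is a computation along characteristic curves, and a global step, which rests on the fact that all the zeros of $X_t$ are negative.

\subsection{The pde and its characteristic curves}
In any position of $P$ and $Q$, the Cauchy transform $\mathcal C_t$ of $\mu_t$ satisfies
\begin{equation}\label{PDE}
\partial_t\mathcal C_t=\partial_z\left\{\alpha z(z-1)\mathcal C_t^2+[(1-2\alpha)z-\delta]\mathcal C_t\right\},\qquad z\notin[0,1];
\end{equation}
see \cite[Proposition 7.1]{Dem} and \cite[Theorem 1.4]{CK}. Put
\[
K_t(z)=\alpha\int\frac{1-x}{z-x}\mu_t(dx)=\alpha-\alpha(z-1)\mathcal C_t(z),\qquad
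\mathcal E_t=K_t^2-K_t+\frac{(K_t-\alpha)(K_t-1+\beta)}{z-1}.
\]
Then $\mathcal E_t+\alpha(1-\alpha)$ is $\alpha$ times the expression in braces in \eqref{PDE}. Hence $\alpha\partial_t\mathcal C_t=\partial_z\mathcal E_t$, that is,
\begin{equation}\label{PDEK}
\partial_tK_t+(2zK_t-z+\delta)\partial_zK_t=\frac{(K_t-\alpha)(K_t-1+\beta)}{z-1}.
\end{equation}
For $\alpha=\beta$, the next lemma is a reformulation of \cite[Theorem 1]{DH25}.

\begin{lem}\label{Char}
If $P\le Q$, then $K_t(X_t(E))=q_t(E)$ and $\mathcal E_t(X_t(E))=E$ for all small $E\ne0$.
\end{lem}
\begin{proof}
For small $E\neq0$ we have $\chi_s(E)\ne0$ and $|X_s(E)|>2$ for $0\le s\le t$. By \eqref{ODE}, $\dot q=E+q-q^2$. Thus $\ddot q=(1-2q)\dot q$ and $\dot q_s=Ee^s/\chi_s^2$. The definition of $X$ now gives
\begin{equation}\label{Xq}
X\dot q=E+\alpha(1-\beta)+\delta q,\qquad (X-1)\dot q=(q-\alpha)(q-1+\beta).
\end{equation}
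Differentiating the first identity yields $\dot X=2Xq-X+\delta$. By \eqref{PDEK}, the function $y_s=K_s(X_s)$ solves
\[
\dot y=2X_s\,(\partial_zK_s)(X_s)\,(q_s-y)+\frac{(y-\alpha)(y-1+\beta)}{X_s-1}.
\]
By \eqref{Xq}, so does $q_s$. Both vanish at $s=0$, since $\mu_0$ is the Dirac mass at $1$. Hence $y=q$, and then $\mathcal E_t(X_t)=q^2-q+\dot q=E$.
\end{proof}

The same pde shows that $\mu_t^\pm$ are extremal. Write $\mu\preceq\tilde\mu$ if $\mu((x,\infty))\le\tilde\mu((x,\infty))$ for all $x$. Comparison principles of this kind are known for the Dyson dynamics; see \cite{BDLL} and the references there.

\begin{pro}\label{Comp}
Let $\mu_t,\tilde\mu_t$ come from two pairs of projections with the same traces $\alpha,\beta$ satisfying \eqref{N}. If $\mu_0\preceq\tilde\mu_0$, then $\mu_t\preceq\tilde\mu_t$ for all $t$. In particular, in any position,
\[
\mu_t^-\preceq\mu_t\preceq\mu_t^+,\qquad \mu_t^-\preceq\mu_\infty\preceq\mu_t^+ .
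\]
\end{pro}
\begin{proof}
On the upper half-plane $\C^+$, let $D_t(z)=\int\log(z-x)(\tilde\mu_t-\mu_t)(dx)$. Integrating \eqref{PDE} from infinity and factoring the difference of squares, we get
\[
\partial_tD_t=V_t\,\partial_zD_t,\qquad V_t(z)=z-\delta-zK_t(z)-z\tilde K_t(z).
\]
Up to a real constant, $zK_t(z)$ is the Cauchy transform of the positive measure $\alpha x(1-x)\mu_t(dx)$. So $\Im V_t(z)\ge\Im z$ and $|V_t(z)|\le|z|+2+1/\Im z$. The solution of $Z'(s)=V_{t-s}(Z(s))$ with $Z(0)=z\in\C^+$ therefore exists on $[0,t]$ and stays in $\C^+$. Along it $D_{t-s}(Z(s))$ is constant, whence $D_t(z)=D_0(Z(t))$.

Finally, $\Im D_t/\pi$ is the Poisson integral of $x\mapsto(\tilde\mu_t-\mu_t)((x,\infty))$. Thus $\mu_t\preceq\tilde\mu_t$ if and only if $\Im D_t\ge0$ on $\C^+$, and this property passes from time $0$ to time $t$.
\end{proof}

\subsection{Global inversion}
Fix $t>0$ and drop it from the notation.

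\begin{lem}\label{Zeros}
The zeros of $\chi$ are negative and simple, and $q$ maps $\C^+$ into itself. There are numbers $0<\ell_1\le\ell_2\le\cdots$ with $\sum1/\ell_j<\infty$ and $\ell_2=\nu$ such that
\begin{equation}\label{Prod}
X(E)=\frac{\alpha(1-\beta)e^{-t}}{E}\prod_{j=1}^\infty\left(1+\frac E{\ell_j}\right).
\end{equation}
If $\alpha<\beta$, or if $\alpha=\beta$ and $t<t_c$, then $\ell_1<\ell_2$. Otherwise $\ell_1=\ell_2$, and $-\nu$ is a zero of $X$ of order three if $t=t_c$ and of order two if $t>t_c$.
\end{lem}
\begin{proof}
Equation \eqref{ODE} gives
\[
e^{-t}\dot\chi_t\overline{\chi_t}=\int_0^te^{-s}\left(|\dot\chi_s|^2+E|\chi_s|^2\right)ds .
\]
Hence $\chi(E)=0$ forces $E<0$, and $\Im q(E)$ has the sign of $\Im E$. It follows that the poles of $q$ are simple and that $q'>0$ at all other real points. As $\chi$ and $\dot\chi$ have no common zero, the zeros of $\chi$ are simple. There are infinitely many of them, as one sees by taking $\kappa$ imaginary.

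If $\delta>0$, the zeros of $\chi$ are simple zeros of $X$. The other zeros of $X$ are those of $E+\alpha(1-\beta)+\delta q(E)$. This function has no non real zero and is positive on $[0,\infty)$. On $(-\nu,0)$ it increases from $-\infty$ with positive derivative, so it has exactly one zero there, which is simple. Thus $\ell_1<\ell_2=\nu$.

If $\delta=0$, the zeros of $X$ are $-\alpha(1-\alpha)$ and those of $\chi$ counted twice. For $-1/4\le E\le0$, that is $0\le\kappa\le1$, the sign of $\chi$ is that of $1-\tanh(\kappa t/2)/\kappa$, which increases strictly with $\kappa$. The point $E=-\alpha(1-\alpha)$ corresponds to $\kappa=1-2\alpha$, where this sign is that of $t_c-t$. So $\nu-\alpha(1-\alpha)$ has the sign of $t_c-t$, which gives the stated multiplicities.

In both cases $EX(E)$ is entire of order at most $1/2$, and \eqref{Prod} is its Hadamard factorisation.
\end{proof}

We now find the domain of the inverse by following the curve on which $X$ is real, as Biane \cite{Bia2} did for $U_t$. Set
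\[
S(E)=1+\frac{EX'(E)}{X(E)}=\sum_j\frac E{E+\ell_j}.
\]
Then $\Im S>0$ on $\C^+$, and $S'>0$ on the real line away from the poles. Let $r_+$ be the unique positive solution of $S(r)=1$. If $\ell_1<\ell_2$, let $r_-$ be the unique solution of $S(-r)=1$ in $(\ell_1,\ell_2)$; otherwise let $r_-=\ell_1$. The sign of $X'=X(S-1)/E$ shows that $x_\pm=X(\pm r_\pm)$. It also shows that $X$ decreases from $+\infty$ to $x_+$ on $(0,r_+]$, and from $x_-$ to $-\infty$ on $[-r_-,0)$.

\begin{lem}\label{Conf}
The curve $\gamma$ is well defined and joins $r_+$ to $-r_-$, and $x'(\theta)<0$. Let $\Omega$ be the domain bounded by $\gamma$ and $[-r_-,r_+]$. Then $X$ maps $\Omega$ conformally onto the lower half-plane $\C^-$, and is a homeomorphism between their closures in the Riemann sphere.
\end{lem}
\begin{proof}
By \eqref{Prod}, an argument of $X(re^{i\theta})$ is
\[
\Theta(r,\theta)=\sum_j\arg(1+re^{i\theta}/\ell_j)-\theta .
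\]
Since $r\partial_r\Theta=\Im S>0$, it increases from $-\theta$ to $+\infty$ as $r$ runs over $(0,\infty)$. It thus has a unique zero $r(\theta)$, which is analytic in $\theta$, and $\gamma(\theta)=r(\theta)e^{i\theta}$. The number $(\log x)'=(S-1)(r'/r+i)$ is real. Eliminating $r'/r$ gives
\[
(\log x)'(\theta)=-|S-1|^2/\Im S<0 .
\]

As $\theta\to0$, we have $\Theta(r,\theta)=\theta(S(r)-1)+o(\theta)$ for fixed $r$. Monotonicity in $r$ then gives $r(\theta)\to r_+$. As $\theta\to\pi$, we have $\Theta\to-\pi$ for $r<\ell_1$ and $\liminf\Theta\ge\pi$ for $r>\ell_2$, while
\[
\Theta(r,\theta)=(\pi-\theta)(1-S(-r))+o(\pi-\theta),\qquad\ell_1<r<\ell_2 .
\]
Hence $r(\theta)\to r_-$, and $X$ maps $\partial\Omega$ bijectively onto $\mathbb R\cup\{\infty\}$.

Since $-\pi<\Theta<0$ on $\Omega$, the map $X:\Omega\to\C^-$ is proper. Large values are taken only near the simple pole at $0$, so its degree is one. It is therefore a continuous bijection between the compact closures.
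\end{proof}

\begin{proof}[Proof of Theorem \ref{Law}]
By Lemmas \ref{Char} and \ref{Conf} and analytic continuation, $K_t=q\circ X^{-1}$ on $\C^-$. The right side extends continuously to the real line, except at $0$ when $r_-=\nu$. In that case it is $O(|z|^{-1/2})$ near $0$ by Lemma \ref{Zeros}. Its boundary values are real outside $[x_-,x_+]$. By Stieltjes inversion, $\alpha(1-x)\mu_t^+(dx)$ is absolutely continuous and carried by $[x_-,x_+]$, with density $\Im q(\gamma(\theta))/\pi$ at $x(\theta)$.

It remains to exclude an atom at $1$. On $(0,\infty)$ we have $\dot q>0$, and $q$ increases from $0$ to $\infty$. By \eqref{Xq}, the first $E>0$ with $X(E)=1$ is the one where $q(E)=\alpha$. Hence $\alpha\mu_t^+([0,1))=K_t(1+)=\alpha$, which proves \eqref{Dens}. The same identity shows that $x_+<1$ if $\alpha<1-\beta$ and $x_+=1$ if $\alpha=1-\beta$. Also, $x_->0$ exactly when $\ell_1<\ell_2$.

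At an endpoint $E_0=\pm r_\pm$ of $\gamma$, let $m$ be the order of vanishing of $X-X(E_0)$. If $E_0\ne-\nu$, then $m=2$ because $X''=XS'/E\neq0$ there. If $E_0=-\nu$, then $m$ is given by Lemma \ref{Zeros}. The curve $\gamma$ is a non real branch of $\{\Im X=0\}$ at $E_0$, so it meets the axis at an angle $l\pi/m$ with $0<l<m$. Thus $\Im q(\gamma)\sim C|x-x_\pm|^{1/2}$ if $E_0\neq-\nu$, since $q'(E_0)>0$, and $\Im q(\gamma)\sim Cx^{-1/m}$ at the simple pole $-\nu$. Together with \eqref{Dens}, this proves (1)--(3).
\end{proof}

Taking $\alpha=\beta=1/k$ and using \cite[Proposition 1]{DH}, we obtain:

\begin{cor}\label{Equal}
For $k\ge3$ and $t>0$, the spectrum of $W_t^k$ is $[k^2x_-,k^2x_+]$, and \eqref{Norm} holds. The sum $U_t^1+\dots+U_t^k$ is invertible if and only if $t<\frac k{k-2}\log(k-1)$.
\end{cor}

\section{Analysis of the binomial expansion}

\subsection{The expansion and its terms}
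For arbitrary $P,Q$, set
\[
w_j(t)=\tau\big[\big((P-\alpha)U_t(Q-\beta)U_t^\star\big)^j\big].
\]
These numbers are unchanged by the operations that lead to \eqref{N}. Define polynomials $\Pi_j$, which are rescaled Chebyshev polynomials, and numbers $B_{n,j}$ by
\[
\Pi_j\Big(\zeta+c+\frac{\sigma^2}\zeta\Big)=\zeta^j+\Big(\frac{\sigma^2}\zeta\Big)^j,\qquad
B_{n,j}=[\zeta^j]\Big(\zeta+c+\frac{\sigma^2}\zeta\Big)^n,
\]
where $[\zeta^j]$ extracts a coefficient. As before, the superscripts $+$ and $-$ refer to the positions $P\le Q$ and $PQ=0$. Note that $w_j^-$ is $(-1)^j$ times the number $w_j^+$ with parameters $(\alpha,1-\beta)$.

\begin{teo}\label{Main}
For all projections $P,Q$ with traces in $(0,1)$, all $t>0$ and all $n\ge1$,
\begin{equation}\label{Exp}
m_n(t)=m_n(\infty)+\frac1\alpha\sum_{j=1}^nB_{n,j}\,w_j(t).
\end{equation}
Under \eqref{N}, the following hold.
\begin{enumerate}
\item For every $j\ge1$, $\displaystyle w_j^+(t)=\int_t^\infty\operatorname*{Res}_{E=0}\Pi_j(X_s(E))\,ds$.
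\item If $\alpha+\beta<1$, then $x_+>c+2\sigma$. With $\Delta=\sqrt{(x_+-c)^2-4\sigma^2}$ and $\Lambda=(x_+-c+\Delta)/2>\sigma$,
\[
w_j^+(t)\sim\frac{q_t'(r_+)\,\Delta^{3/2}}{(1-x_+)\sqrt{2\pi X_t''(r_+)}}\ \frac{\Lambda^j}{j^{3/2}},\qquad j\to\infty,
\]
where $r_+$ is the minimiser of $X_t$ on $(0,\infty)$.
\item In any position of $P$ and $Q$,
\[
m_n^-(t)\le m_n(t)\le m_n^+(t),\qquad\|PU_tQ\|^2\le x_+,\qquad|w_j(t)|\le|w_j^+(t)|+|w_j^-(t)|+6\sigma^j .
\]
\end{enumerate}
\end{teo}

If $\alpha=\beta$, then $c=2\sigma$ and $\zeta+c+\sigma^2/\zeta=(\zeta+\sigma)^2/\zeta$. Hence $B_{n,j}=\sigma^{n-j}\binom{2n}{n-j}$. For $P=Q$ with trace $1/k$, formula \eqref{Exp} is therefore \eqref{DH}, and the binomial coefficients there come from the binomial theorem.

\subsection{Proof of Theorem \ref{Main}}
We need one lemma.

\begin{lem}\label{Cheb}
For all traces and all $j\ge1$, $w_j(t)=\alpha\int\Pi_j\,d(\mu_t-\mu_\infty)$.
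\end{lem}
\begin{proof}
Apply the two projections theorem \cite{Hal} to $P$ and $R=U_tQU_t^\star$. The generic part is a direct integral over $x\in(0,1)$ of pairs of rank one projections of $\C^2$ with $\mathrm{Tr}(PR)=x$, and on it $\tau=\alpha\int\mathrm{Tr}(\cdot)\,\mu_t(dx)$. In each fibre $(P-\alpha)(R-\beta)$ has trace $x-c$ and determinant $\sigma^2$, so its $j$-th power has trace $\Pi_j(x)$.

The corners where $(P,R)$ equals $(1,1)$, $(0,0)$, $(1,0)$, $(0,1)$ have respective traces
\[
\alpha\mu_t(\{1\}),\quad\alpha\mu_t(\{1\})+1-\alpha-\beta,\quad\alpha\mu_t(\{0\}),\quad\alpha\mu_t(\{0\})+\delta .
\]
Since $\Pi_j(1)=((1-\alpha)(1-\beta))^j+(\alpha\beta)^j$ and $\Pi_j(0)=(-\beta(1-\alpha))^j+(-\alpha(1-\beta))^j$, we get
\[
w_j(t)=\alpha\int\Pi_j\,d\mu_t+(1-\alpha-\beta)(\alpha\beta)^j+\delta(-\alpha(1-\beta))^j .
\]
For a free pair, the left side vanishes and the law is $\mu_\infty$. Subtracting the two identities proves the lemma.
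\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Invariance under $\zeta\mapsto\sigma^2/\zeta$ gives $x^n=B_{n,0}+\sum_{j=1}^nB_{n,j}\Pi_j(x)$. Integrating against $\mu_t-\mu_\infty$ yields \eqref{Exp}.

(1) By Lemma \ref{Cheb} and the relation $\alpha\partial_t\mathcal C_t=\partial_z\mathcal E_t$,
\[
\dot w_j^+(t)=\frac1{2\pi i}\oint\Pi_j(z)\,\partial_z\mathcal E_t(z)\,dz
\]
over a large circle. Substitute $z=X_t(E)$, which reverses the orientation. By Lemma \ref{Char}, the integral equals $-\operatorname{Res}_{E=0}\Pi_j(X_t(E))$. Finally, $w_j^+(t)\to0$ as $t\to\infty$, because $U_t$ converges in distribution to a Haar unitary.

(3) The first two claims follow from Proposition \ref{Comp} and Theorem \ref{Law}. For the third, let $h_\pm(x)=(|\Pi_j(x)|-2\sigma^j)\mathbf 1_{\{\pm(x-c)>2\sigma\}}$. These functions are nonnegative and vanish on the support of $\mu_\infty$. Moreover $h_+$ is nondecreasing, $h_-$ is nonincreasing, and $|\Pi_j-h_+-(-1)^jh_-|\le2\sigma^j$. As $\alpha\le1/2$, Lemma \ref{Cheb} gives
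\begin{equation}\label{Split}
\Big|w_j(t)-\alpha\int\big(h_++(-1)^jh_-\big)d\mu_t\Big|\le2\sigma^j .
\end{equation}
By Proposition \ref{Comp}, $\int h_\mp\,d\mu_t^\pm=0$. Using that proposition again, and \eqref{Split} for $\mu_t^\pm$, we find
\[
\alpha\int h_\pm\,d\mu_t\le\alpha\int h_\pm\,d\mu_t^\pm\le|w_j^\pm(t)|+2\sigma^j .
\]
Inserting this in \eqref{Split} proves the claim.

(2) The first identity in \eqref{Xq}, with $c=\delta+2\alpha(1-\beta)$ and $c^2-4\sigma^2=\delta^2$, gives
\[
(X-c)^2-4\sigma^2=(2Xq-X+\delta)^2+4X(1-X)E .
\]
At $E=r_+$ the right side is positive, since $0<x_+<1$. As $\mu_\infty\preceq\mu_t^+$ gives $x_+\ge c+2\sigma$, we conclude that $x_+>c+2\sigma$. Let $\lambda(x)=\frac12\big(x-c+\sqrt{(x-c)^2-4\sigma^2}\big)$. By \eqref{Split},
\[
w_j^+(t)=\alpha\int_{c+2\sigma}^{x_+}\lambda(x)^jf_t(x)\,dx+O(\sigma^j).
\]
The function $\lambda$ increases, with $\lambda(x_+)=\Lambda$ and $(\log\lambda)'(x_+)=1/\Delta$. By \eqref{Dens},
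\[
\alpha f_t(x)\sim\frac{q_t'(r_+)}{\pi(1-x_+)}\sqrt{\frac{2(x_+-x)}{X_t''(r_+)}},\qquad x\uparrow x_+ .
\]
Laplace's method, with $\int_0^\infty e^{-jy/\Delta}\sqrt y\,dy=\frac{\sqrt\pi}2(\Delta/j)^{3/2}$, completes the proof.
\end{proof}

\begin{rem}
The generating function $\rho_{t,k}$ of \cite{DH} is $\sum_{j\geq1}w_j^+(t)(z/\sigma)^j$ with $\alpha=\beta=1/k$. For $k\ge3$, its radius of convergence is thus $\sigma/\Lambda<1$ at every time $t>0$.
\end{rem}

\section{Sums with arbitrary weights and times}

Let $k\ge2$ and $a_j,t_j>0$. We abbreviate $U^j=U^j_{t_j}$ and set
\[
G=\sum_{j=1}^ka_jU^j,\qquad W=GG^\star,\qquad b_j=a_je^{-t_j/2}.
\]
We may assume that $\mathscr A$ is the free product of the algebras $\mathscr A_j$ generated by the $U^j$, acting on $L^2(\mathscr A,\tau)$. Let $\bar e_j$ be the projection onto the closed span of the reduced words whose first letter lies in $\mathscr A_j$, and let $e_j=1-\bar e_j$. Freeness gives
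\begin{equation}\label{Fock}
\bar e_i\bar e_j=0\quad(i\ne j),\qquad e_jye_j=\tau(y)e_j\quad(y\in\mathscr A_j).
\end{equation}
Our use of this structure follows the methods of Haagerup \cite{Haa} and Lehner \cite{Leh1,Leh2}. The additional ingredient is an exact solution of the resulting equations for Brownian motions. On matrices over $\mathscr A$, the trace $\tau$ is applied entrywise.

\subsection{Moments and norm}
For $0\le p\le1$, let
\[
\phi_t(p,v)=e^{t/2}\left(\cosh\frac{\kappa t}2-\frac{1+2pv}\kappa\sinh\frac{\kappa t}2\right),\qquad\kappa^2=1+4p(1-p)v .
\]
This is the solution of \eqref{ODE} with $E=p(1-p)v$, $\phi_0=1$ and $\dot\phi_0=-pv$. Consider the system
\begin{equation}\label{Sys}
Ap_j=b_j\,\phi_{t_j}(p_j,v)\quad(1\le j\le k),\qquad p_1+\dots+p_k=1,
\end{equation}
in the positive unknowns $A,p_1,\dots,p_k$. At $v=0$ its solution is $A=\sum b_j$, $p_j=b_j/A$. Let $v_*$ be the supremum of the numbers $v'$ such that \eqref{Sys} is solvable for all $v\in[0,v']$.

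\begin{teo}\label{Weights}
We have $0<v_*<\infty$. On $[0,v_*)$ the solution of \eqref{Sys} is unique and real analytic. Put
\[
\Sigma(v)=\sum_{j=1}^kb_j\,\chi_{t_j}\big(p_j(1-p_j)v\big),\qquad\mathcal X(v)=\frac{1+v}v\,\Sigma(v)^2,\qquad\mathcal M(v)=\frac{(1+v)\Sigma(v)}{A(v)}.
\]
Then, for all $n\ge1$,
\begin{equation}\label{Mom}
\tau(W^n)=\frac1n\,[v^{n-1}]\,\big\{\mathcal M'(v)(1+v)^n\,\Sigma(v)^{2n}\big\},
\end{equation}
and
\begin{equation}\label{WNorm}
\|G\|^2=\inf_{0<v<v_*}\mathcal X(v).
\end{equation}
\end{teo}

For $a_j=1$ and $t_j=t$, uniqueness gives $p_j=1/k$. Then \eqref{Mom} evaluates $k^{2n}$ times the left side of \eqref{DH}, and $\mathcal X(v)=k^2X_t(\sigma v)$.

The proof begins with the system itself. For $v\ge0$, the function $s\mapsto\phi_s$ is a combination of two real exponentials, so $\phi_t>0$ implies $\phi_s>0$ on $[0,t]$. On this interval $u=-\dot\phi/\phi$ satisfies
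\begin{equation}\label{Ric}
u_0=pv,\qquad\dot u_s=u_s^2+u_s-E=p^2v(1+v)\,e^s/\phi_s^2 ,
\end{equation}
the last equality being a consequence of $\ddot u=(1+2u)\dot u$.

\begin{lem}\label{Solv}
The assertions of Theorem \ref{Weights} on $v_*$ and on the solution of \eqref{Sys} hold, and $A(v)\to0$ as $v\uparrow v_*$.
\end{lem}
\begin{proof}
By \eqref{Ric}, $y_s=s-2\log\phi_s$ solves
\[
\ddot y=2p^2v(1+v)e^y,\qquad y_0=0,\qquad\dot y_0=1+2pv .
\]
Differentiating in $p$ gives a linear equation with nonnegative coefficients and data. Hence $\partial_p\phi_t\le0$ wherever $\phi_t>0$, and $\max(\phi_t,0)$ is nonincreasing in $p$. If $(A,p)$ and $(A',p')$ solve \eqref{Sys} with $A\le A'$, it follows that $p_j\ge p_j'$ for all $j$, so the two solutions coincide. Since $A-b_j\partial_p\phi_{t_j}>0$ and $p_j>0$, the Jacobian of \eqref{Sys} is invertible at any solution. The implicit function theorem gives analyticity and $v_*>0$.

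The inequality $\phi_t(p,v)>0$ implies $(1+2pv)\tanh(t/2)<\sqrt{1+v}$. As some $p_j$ is at least $1/k$, we get $v_*<\infty$. Note also that $A\le\sum b_j$, because $\phi_t(0,v)=1$. If $A$ did not tend to $0$ at $v_*$, then $(A,p)$ would have a limit point with $A>0$. It would solve \eqref{Sys} at $v_*$, and its entries $p_j$ would be positive, again because $\phi_t(0,v)=1$. The solution would then extend beyond $v_*$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Weights}]
Fix $0<v<v_*$. Let $g=\sqrt{v(1+v)}$, let $u_j$ be the value of $u$ for the parameters $(t_j,p_j,v)$, and set
\[
Y_j=\frac{a_j}AU^j+1-p_j,\quad z_j=\frac{1+u_j+(1-p_j)v}g,\quad
M_j=\begin{pmatrix}z_j&-Y_j\\-Y_j^\star&z_j\end{pmatrix},\quad\Gamma=\begin{pmatrix}g&v\\v&g\end{pmatrix}.
\]
By \eqref{Sys}, $a_j/A=p_je^{t_j/2}/\phi_{t_j}(p_j,v)$. Lemma \ref{App1} of the appendix therefore shows that $M_j$ is positive and invertible, and that $\tau(M_j^{-1})=\Gamma$ for every $j$. Since $\det\Gamma=v$,
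\begin{equation}\label{Sum}
M:=\sum_jM_j-(k-1)\Gamma^{-1}=\begin{pmatrix}z&-G/A\\-G^\star/A&z\end{pmatrix},\qquad zg=\sum_j(u_j+p_j).
\end{equation}
Now $p\phi-\dot\phi=p(1+v)\chi$, as both sides solve \eqref{ODE} with the same initial data. Hence $zg=\mathcal M(v)$ and $(Az)^2=\mathcal X(v)$.

\emph{Moments.} Write $M_j^{-1}=\Gamma^{1/2}(1+Z_j)\Gamma^{1/2}$, so that $\tau(Z_j)=0$. As $v\to0$, we have $z_jg\to1$ and $v/g\to0$, while $Y_j$ stays bounded. Thus $\|Z_j\|\to0$. For small $v$, the series
\[
T=1+\sum_{n\ge1}\ \sum_{i_1\ne i_2\ne\dots\ne i_n}Z_{i_1}\cdots Z_{i_n}
\]
converges in norm, and $\tau(T)=1$ by freeness. The part $T_j$ of $T$ with $i_1=j$ satisfies $T_j=Z_j(T-T_j)$, that is, $T_j=T-(1+Z_j)^{-1}T$. Summing over $j$ gives $\Gamma^{1/2}M\Gamma^{1/2}T=1$. Therefore $\tau(M^{-1})=\Gamma$, and the diagonal entry of this identity reads
\begin{equation}\label{Res}
\tau\left[\sqrt{\mathcal X(v)}\,(\mathcal X(v)-W)^{-1}\right]=\frac{\sqrt{v(1+v)}}{A(v)}.
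\end{equation}
Equivalently, $\sum_{n\ge0}\tau(W^n)\mathcal X(v)^{-n}=\mathcal M(v)$ for small $v>0$. The Lagrange inversion formula yields \eqref{Mom}.

\emph{Norm.} Let $v\in(0,v_*)$ be arbitrary and put $R_j=M_j^{-1/2}(\Gamma^{-1/2}\otimes e_j)$. By \eqref{Fock}, $R_j^\star R_j=1\otimes e_j$. Thus $R_jR_j^\star\le1$, which means $M_j\ge\Gamma^{-1}\otimes e_j$. Since $\sum e_j\ge k-1$, we obtain $M\ge0$. By \eqref{Sum}, $\|G\|^2\le\mathcal X(v)$.

Suppose that $\inf\mathcal X>\|G\|^2$. Then both sides of \eqref{Res} are analytic on $(0,v_*)$, so they agree on the whole interval. The left side is bounded there, whereas the right side tends to infinity at $v_*$ by Lemma \ref{Solv}. This contradiction proves \eqref{WNorm}.
\end{proof}

\subsection{Invertibility}
Since $\phi_t(p,-1)=e^{pt}$, the system \eqref{Sys} becomes elementary at $v=-1$. It is this value that decides invertibility. Set
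\[
s_t(p)=p^2\,\frac{e^{(1-2p)t}-1}{1-2p},\qquad s_t(1/2)=t/4 .
\]

\begin{teo}\label{Inv}
The operator $G$ is invertible if and only if there are positive numbers $A,p_1,\dots,p_k$ such that
\begin{equation}\label{Crit}
Ap_j=b_je^{p_jt_j}\quad(1\le j\le k),\qquad\sum_jp_j=1,\qquad\sum_js_{t_j}(p_j)<1 .
\end{equation}
\end{teo}
\begin{proof}
In both directions we write $s_j=s_{t_j}(p_j)$ and $Y_j=(a_j/A)U^j+1-p_j$.

\emph{Sufficiency.} By Lemma \ref{App2}, $Y_j$ is invertible, and $Z_j=Y_j^{-1}-1$ is centred with $\|Z_j\|_2^2=s_j/(1-s_j)$. Let $\mathsf N$ be the $k\times k$ matrix with zeros on the diagonal and ones elsewhere. On $L^2(\mathscr A)^k$, define $\mathsf B=\mathsf N\diag(Z_j)$ and
\[
\mathsf L=\mathsf N\diag(\bar e_jZ_je_j),\qquad\mathsf D=\mathsf N\diag(\bar e_jZ_j\bar e_j),\qquad\mathsf R=\mathsf N\diag(e_jZ_j\bar e_j).
\]
By \eqref{Fock}, $\mathsf B=\mathsf L+\mathsf D+\mathsf R$ and $\mathsf{RD}=\mathsf{RL}=\mathsf{DL}=\mathsf D^2=0$. Hence
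\[
1-\mathsf B=(1-\mathsf R)(1-\mathsf D)(1-\mathsf L).
\]
Let $s=\sum s_j<1$. As the $\bar e_j$ have orthogonal ranges,
\[
\sum_is_i\|(\mathsf L\xi)_i\|^2\le\sum_j\frac{s-s_j}{1-s_j}\,s_j\|\xi_j\|^2\le s\sum_js_j\|\xi_j\|^2 .
\]
So $\mathsf L$ has spectral radius less than one. So does $\mathsf R$, because $\mathsf R^\star$ has the same spectral radius as $\mathsf N\diag(\bar e_jZ_j^\star e_j)$. Thus $1-\mathsf B$ is invertible.

For $\eta\in L^2(\mathscr A)$, every coordinate of $(1-\mathsf B)(Y_j\eta)_j$ equals $\sum_jY_j\eta-(k-1)\eta=G\eta/A$. It follows that $G$ is bounded below. In a finite von Neumann algebra, this implies that $G$ is invertible.

\emph{Necessity.} Suppose that $G$ is invertible. Let $\mathbb E_j$ be the trace preserving conditional expectation onto $\mathscr A_j$, applied entrywise, and set
\[
H_j=a_j\begin{pmatrix}0&U^j\\(U^j)^\star&0\end{pmatrix},\qquad H=\sum_jH_j,\qquad F_j(z)=\mathbb E_j[(z-H)^{-1}],\qquad\rho_j=\mathbb E_j(G^{-1}).
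\]
The $H_j$ are free over $M_2(\C)$. Voiculescu's subordination theorem \cite{Voi} then says that for $z\in\C^+$ there is $\omega_j(z)\in M_2(\C)$ with
\begin{equation}\label{Sub}
F_j(z)=(\omega_j(z)-H_j)^{-1}.
\end{equation}
The function $F_j$ is analytic near $0$, and $F_j(0)=-\left(\begin{smallmatrix}0&\rho_j^\star\\\rho_j&0\end{smallmatrix}\right)$.

Assume for a moment that $\rho_j\ne0$. Then $\omega_j(z)$ stays bounded as $z\to0$. Indeed, a limit point $\hat\omega$ of $\omega_j/\|\omega_j\|$ along an unbounded sequence would satisfy $\hat\omega F_j(0)=0$, which forces $\hat\omega=0$. Passing to a limit point in \eqref{Sub}, we see that $F_j(0)$ is invertible and that $\rho_j=(a_jU^j-\lambda_j)^{-1}$ for some $\lambda_j\in\C$. In particular, $\omega_j=H_j+F_j^{-1}$ extends analytically to $0$.

Put $p_j=a_j\tau(U^jG^{-1})=a_j\tau(U^j\rho_j)$, so that $\sum p_j=1$. Whenever $\rho_j\neq0$, formula \eqref{Bi2} of the appendix gives
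\begin{equation}\label{pj}
a_j\tau(G^{-1})=p_je^{t_j(1/2-p_j)}.
\end{equation}
Choosing $j$ with $p_j\ne0$ shows that $\tau(G^{-1})\ne0$. Hence no $\rho_j$ vanishes, and \eqref{pj} holds for all $j$. The joint $\star$-moments of the $U^j$ are real, and $G^{-1}=G^\star W^{-1}$ with $W^{-1}$ a norm limit of real polynomials in $W$. So the $p_j$ are real. By \eqref{pj} they have a common sign, which must be positive. With $A=1/\tau(G^{-1})$, we obtain the equalities in \eqref{Crit}.

Taking the trace of $(a_jU^j-\lambda_j)\rho_j=1$ gives $\lambda_j=-(1-p_j)A$. Thus $Y_j^{-1}=A\rho_j$ has trace one, and Lemma \ref{App2} yields $\|\rho_j\|_2^{-2}=A^2(1-s_j)$. Let $\mathcal G(z)=\tau[(z-H)^{-1}]$. By \eqref{Sub}, $\omega_j\mathcal G=1+\tau[H_j(z-H)^{-1}]$, and summing over $j$ gives
\begin{equation}\label{Om}
\sum_j\omega_j(z)=z+(k-1)\mathcal G(z)^{-1}.
\end{equation}
The derivative of \eqref{Sub} at $0$ is $\mathbb E_j(H^{-2})=F_j(0)\omega_j'(0)F_j(0)$. The trace of its upper left entry shows that $\omega_j'(0)_{22}=A^2\tau(W^{-1})(1-s_j)$. Also $(\mathcal G^{-1})'(0)$ is the scalar matrix $A^2\tau(W^{-1})$. Differentiating \eqref{Om} at $0$, we conclude that
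\[
A^2\tau(W^{-1})\Big(1-\sum_js_j\Big)=1,
\]
which gives the inequality in \eqref{Crit}.
\end{proof}

\begin{rem}
For $k\geq3$, $t_j=t$ and $p_j=1/k$, the inequality in \eqref{Crit} is $e^{(1-2/k)t}<k-1$. This agrees with Corollary \ref{Equal}, which was proved by a different method.
\end{rem}

\section{Concluding remarks}
By the strong convergence of unitary Brownian motion \cite{CDK}, Corollary \ref{Equal} locates the extreme eigenvalues of the dynamical density matrix of \cite{DH}. In size $N$, with time scaled so that the matrices converge to $U_t^j$, these eigenvalues multiplied by $N$ converge almost surely to $kx_\pm/(1+(k-1)e^{-t})$.

Two questions are not settled here. For unequal weights or times, we have found the moments and the top of the spectrum, and decided whether the bottom is zero, but we have no formula for the density or for a positive lower endpoint. For projections in general position, Theorem \ref{Main} bounds the terms $w_j(t)$ without giving their asymptotics.

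\appendix
\section{Two resolvent computations}
Let $\psi(\zeta)=\tau[\zeta U_t(1-\zeta U_t)^{-1}]$ with $t>0$. We use three facts from \cite{Bia1,Bia2}: $U_t$ and $U_t^\star$ have the same law, $1+U_t$ is invertible for $t<4$, and
\begin{equation}\label{Bi}
\zeta\,(1+\psi(\zeta))=\psi(\zeta)\,e^{t(\psi(\zeta)+1/2)}
\end{equation}
in the unit disc. Since $\psi(1/\zeta)=-1-\psi(\zeta)$, the identity \eqref{Bi} also holds outside the closed disc, and by continuity wherever $1-\zeta U_t$ is invertible. Taking $\zeta=a/\lambda$ with $a>0$, the case $\lambda=0$ being immediate, we get
\begin{equation}\label{Bi2}
a\,\tau(\rho)=pe^{t(1/2-p)}\qquad\text{whenever }\rho=(aU_t-\lambda)^{-1}\text{ exists and }p=a\,\tau(U_t\rho).
\end{equation}
For real $\zeta$ such that $1-\zeta U_t$ is invertible, we also have the Poisson identity
\begin{equation}\label{Poi}
(1-\zeta^2)\,\tau\big(|1-\zeta U_t|^{-2}\big)=1+2\psi(\zeta).
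\end{equation}
In particular, for $-1<\zeta<1$, $\psi(\zeta)$ exceeds $-1/2$, and by \eqref{Bi} it has the sign of $\zeta$.

\begin{lem}\label{App1}
Let $0<p<1$ and $v>0$ be such that $\phi=\phi_t(p,v)>0$. Put $\bar p=1-p$, $u=-\dot\phi/\phi$, $g=\sqrt{v(1+v)}$ and
\[
a=pe^{t/2}/\phi,\qquad z=(1+u+\bar pv)/g,\qquad Y=aU_t+\bar p .
\]
Then $z>\|Y\|$, and $D=z^2-YY^\star$ satisfies $\tau(zD^{-1})=g$ and $\tau(YD^{-1})=v$.
\end{lem}
\begin{proof}
By \eqref{Ric}, $u>0$ and $a^2g^2=u^2+u-E$, where $E=p\bar pv$. Hence $z>0$, and expanding gives
\begin{equation}\label{A1}
z^2-a^2+\bar p^2=(1+2\bar pv)\,z/g .
\end{equation}
Let $\zeta=\frac{\kappa-1}{\kappa+1}e^{\kappa t/2}$ with $\kappa=\sqrt{1+4E}$. We claim that
\begin{equation}\label{A2}
a\bar p\,(\zeta^{-1}-\zeta)=\kappa z/g,\qquad a\bar p\,(\zeta^{-1}+\zeta)=(1+2\bar pv)\,z/g-2\bar p^2 .
\end{equation}
Indeed, after multiplication by $v\phi$, all four sides solve \eqref{ODE} as functions of $t$. The initial value and derivative are $(\kappa,-\kappa E)$ on both sides of the first identity, and $(1+2E,-E)$ on both sides of the second.

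The first identity shows that $0<\zeta<1$. Since $y\mapsto\frac y{1+y}e^{t(y+1/2)}$ is injective on $(0,\infty)$, equation \eqref{Bi} gives $1+2\psi(\zeta)=\kappa$. The second identity and \eqref{A1} give $D=(a\bar p/\zeta)|1-\zeta U_t|^2$, which is positive and invertible. By \eqref{Poi} and \eqref{A2}, $\tau(D^{-1})=g/z$. Finally, $\tau(YD^{-1})$ is real and $\bar p(Y+Y^\star)=z^2-a^2+\bar p^2-D$. So \eqref{A1} yields $\tau(YD^{-1})=v$.
\end{proof}

\begin{lem}\label{App2}
Let $0<p<1$ and $Y=pe^{t(1/2-p)}U_t+1-p$. Then $s_t(p)<1$ if and only if $Y$ is invertible with $\tau(Y^{-1})=1$. In that case $\|Y^{-1}\|_2^2=1/(1-s_t(p))$.
\end{lem}
\begin{proof}
Write $Y=(1-p)(1-\zeta U_t)$ with $\zeta=-\frac p{1-p}e^{t(1/2-p)}$. Then
\begin{equation}\label{A3}
(1-2p)(1-s_t(p))=(1-p)^2(1-\zeta^2),
\end{equation}
and $\tau(Y^{-1})=1$ means $\psi(\zeta)=-p$. If this holds and $p\ne1/2$, then \eqref{Poi} and \eqref{A3} give $(1-s_t(p))\|Y^{-1}\|_2^2=1$. For $p=1/2$, that is $\zeta=-1$, the same identity follows by continuity in $\zeta$, using \eqref{Bi}. In particular $s_t(p)<1$.

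Conversely, let $s_t(p)<1$. If $p<1/2$, then $-1<\zeta<0$ by \eqref{A3}. Both $p$ and $-\psi(\zeta)$ lie in $(0,1/2)$ and solve
\[
\log\frac y{1-y}+t\Big(\frac12-y\Big)=\log|\zeta| .
\]
The left side is strictly concave on $(0,1/2]$ and vanishes at $1/2$, so it takes each negative value only once. Hence $\psi(\zeta)=-p$. The case $p>1/2$ follows from the symmetry $(p,\zeta)\mapsto(1-p,1/\zeta)$. If $p=1/2$, then $t<4$, so $Y=(1+U_t)/2$ is invertible, and $\psi(-1)=-1/2$ by the same symmetry.
\end{proof}

\end{document}
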